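\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Pruned soft quasi-Newton:\\ Optimal complexity under bounded noise\\ without eigenvalue bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The soft quasi-Newton (soft QN) method of Berglund, Zhang and Johansson converges linearly to a neighborhood of the minimizer of an $L$-smooth, $\mu$-strongly convex function when the gradient errors are bounded by $e_g$. This guarantee confines the eigenvalues of the Hessian inverse approximation to an interval $[\psi,\Psi]$. The iteration bound grows like $(L/\mu)(\Psi/\psi)^2$, and the residual error like $(\Psi/\psi)^2e_g^2/\mu$. We replace the eigenvalue bounds by a rule that prunes outdated gradient differences. From any point within distance $R$ of the minimizer in $\R^n$, the resulting method reaches accuracy $e_g^2/\mu+\varepsilon$ in $O(n\log(2+LR^2/\varepsilon))$ iterations. It uses the ordinary secant pairs, one gradient per iteration and no function values. A damped version reaches $e_g^2/(2\mu)+\varepsilon$. This residual error is the smallest possible for a method that only evaluates gradients, and at high accuracy the iteration count is optimal for deterministic methods up to a constant factor. The analysis also covers nonsmooth convex functions, and it gives dimension-free bounds when only a few directions have high curvature.
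\end{abstract}

\noindent\textbf{Keywords:} quasi-Newton methods; bounded noise; secant penalty; oracle complexity

\section{Introduction}

Gradients obtained from simulations, finite differences or truncated inner iterations contain errors. Often the size of these errors can be bounded, while nothing is known about their distribution. An optimization method for this setting should be judged by the accuracy that it can guarantee and by the number of evaluations that it needs to get there.

Consider an $L$-smooth, $\mu$-strongly convex function of $n$ variables with gradient errors of norm at most $e_g$. Gradient descent attains an accuracy of order $e_g^2/\mu$, but its iteration count is proportional to the condition number $\kappa=L/\mu$. Quasi-Newton methods are the usual remedy in practice. Their worst-case bounds, however, are still polynomial in $\kappa$, even for exact gradients. If the Hessian is Lipschitz continuous, BFGS is known to become superlinear after a number of iterations that is polynomial in $n$ and $\kappa$ \cite{JJM,Rod}. Kumada, Marumo and Takeda \cite{KMT} recently reduced this number to $\tilde O(n+\kappa)$ by selecting the curvature pairs with Hessian-vector products. Without strong convexity, Ding et al.\ \cite{DJYZ} obtain an $O(1/k)$ rate for BFGS on smooth functions with bounded level sets.

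Bounded noise has been handled by lengthening the interval over which the gradient difference is taken \cite{XBN,SXBN}, by regularization when the function values are inexact \cite{HMT}, and by turning the secant condition into a penalty. The last approach leads to the SP-BFGS method of Irwin and Haber \cite{IH} and to the soft QN method of Berglund, Zhang and Johansson \cite{BZJ}. The soft QN update is positive definite for every secant pair and every penalty parameter, and structured versions of it have since been used in deep learning \cite{KPCG}. The convergence theorems in \cite{IH,BZJ} use the matrices only through bounds on their eigenvalues. They are therefore strongest when the matrices are not allowed to change.

A logarithmic dependence on the conditioning is available from a different family of algorithms. Cutting-plane methods minimize convex functions with $O(n\log(n/\varepsilon))$ oracle calls \cite{NY,Vai}, can be implemented with quadratic work per call \cite{JLSW,Quad}, and tolerate inexact subgradients \cite{GGD}. They do so by maintaining a set that contains the solution and querying a center of this set.

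In this paper, we show that the soft QN iteration itself can attain the optimal complexity. We keep the search direction, the secant pair and the update formula of \cite{BZJ}, and give explicit step-sizes and penalty parameters. In place of the eigenvalue bounds, we attach a multiplier to each gradient difference and prune that difference from the matrix when the multiplier becomes large. Under the assumptions of \cite{BZJ}, a weighted average of the iterates is then within $e_g^2/\mu+\varepsilon$ of the optimal value after $O(n\log(2+LR^2/\varepsilon))$ iterations (Theorem~\ref{thm:main}). Damping lowers the first term to $e_g^2/(2\mu)$, and Section~\ref{sec:lower} gives matching lower bounds. We know of no earlier secant method with this complexity, with or without noise. The method also adapts to the spectrum. If the curvature is $O(\mu)$ outside an unknown subspace of dimension $r$, it halves the error in $O(1+r\log\kappa)$ iterations, whatever the value of $n$, until the error is $O(e_g^2/\mu)$ (Theorem~\ref{thm:spectral}).

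\section{Preliminaries: the soft QN method}

We minimize a convex function $\phi:\R^n\to\R$ with minimizer $x^\star$ and optimal value $\phi^\star$, using an approximation $g(x)$ of its gradient. We write $\|v\|_M^2=v^\top Mv$ and $\log_+a=\max\{0,\log a\}$, and $\|\cdot\|$ is the Euclidean norm.

With $g_k=g(x_k)$, a quasi-Newton iteration takes the form
\[
 s_k=-\eta_kH_kg_k,\qquad x_{k+1}=x_k+s_k,\qquad y_k=g_{k+1}-g_k .
\]
Given $H\succ0$, a pair $(s,y)$ and a penalty parameter $\alpha>0$, soft QN minimizes
$\tr(BH)-\log\det(BH)+\alpha\|s-B^{-1}y\|_B^2$ over $B\succ0$. By \cite[Theorem 3.1]{BZJ}, the inverse of the minimizer is
\begin{equation}\label{eq:update}
 H_+=M-\frac{\alpha}{\gamma^2}Myy^\top M,\qquad M=H+\alpha ss^\top,\qquad
 \gamma=\tfrac12+\sqrt{\tfrac14+\alpha y^\top My}.
\end{equation}
Put $c=\alpha/\gamma\le\alpha$. Since $\gamma(\gamma-1)=\alpha y^\top My$, the Sherman--Morrison formula gives
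\begin{equation}\label{eq:twostage}
 \gamma=1+c\,y^\top My,\qquad H_+^{-1}=(H+\alpha ss^\top)^{-1}+c\,yy^\top .
\end{equation}
Thus the update first enlarges $H$ along $s$ and then enlarges the inverse along $y$.

The algorithm in \cite{BZJ} restricts $\alpha_k$ so that $\psi I\preceq H_k\preceq\Psi I$ for all $k$. Its guarantee for a fixed step-size \cite[Theorem 4.2]{BZJ} is linear convergence to a level above $\phi^\star+(\Psi/\psi)^2e_g^2/(2\mu)$, with a contraction factor above $1-\kappa^{-1}(\psi/\Psi)^2$. For $H_k$ to resemble the inverse of a Hessian with condition number $\kappa$, the ratio $\Psi/\psi$ must be of order $\kappa$ or more. The guarantee then calls for order $\kappa^3$ iterations per digit and stops at an error of order $\kappa^2e_g^2/\mu$.

\section{The pruned soft QN method}

We first express the result of many soft QN updates through a single least-squares problem. This shows how to remove one gradient difference after the fact. We then state the algorithm and derive its basic properties.

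\subsection{A path optimization problem and its solution}

Fix $H_0=B_0^{-1}\succ0$, vectors $s_j\ne0$ and $y_j$, and numbers $\alpha_j,c_j>0$. For a set $S$ of indices, define $H_0^S=H_0$ and
\begin{equation}\label{eq:HS}
 M_j^S=H_j^S+\alpha_js_js_j^\top,\qquad
 (H_{j+1}^S)^{-1}=(M_j^S)^{-1}+\mathbf 1_{\{j\in S\}}\,c_jy_jy_j^\top .
\end{equation}
This is recursion \eqref{eq:twostage} with the gradient differences outside $S$ left out. All these matrices are positive definite, and $H_k^S$ depends only on the elements of $S$ below $k$.

A \emph{path} of length $k$ is a sequence $z=(z_0,\dots,z_k)$ in $\R^n$ such that $z_{j+1}=z_j+\tau_js_j$ for some scalars $\tau_j$. The paths form a linear space, on which
\[
 N_k^S(z)=\|z_0\|_{B_0}^2+\sum_{j<k}\frac{\tau_j^2}{\alpha_j}+\sum_{j\in S,\,j<k}c_j(y_j^\top z_{j+1})^2
\]
is a positive definite quadratic form.

\begin{theorem}\label{thm:path}
For every $v\in\R^n$,
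\begin{equation}\label{eq:path}
 \min\{N_k^S(z):z_k=v\}=v^\top(H_k^S)^{-1}v,
\end{equation}
and the minimizing path satisfies $z_j=H_j^S(M_j^S)^{-1}z_{j+1}$. Consequently, $H_k^{S'}\succeq H_k^S$ whenever $S'\subseteq S$, and
\begin{equation}\label{eq:Bupper}
 (H_k^S)^{-1}\preceq B_0+\sum_{j\in S,\,j<k}c_jy_jy_j^\top .
\end{equation}
\end{theorem}

\begin{proof}
For $B=H^{-1}\succ0$, the function $\tau\mapsto\|v-\tau s\|_B^2+\tau^2/\alpha$ is minimized at $\tau=s^\top Bv/(\alpha^{-1}+s^\top Bs)$. By the Sherman--Morrison formula, the minimum is $v^\top(H+\alpha ss^\top)^{-1}v$, and $v-\tau s=H(H+\alpha ss^\top)^{-1}v$. Induction on $k$ gives \eqref{eq:path} and the minimizer. Monotonicity follows from $N_k^{S'}\le N_k^S$, and \eqref{eq:Bupper} follows by inserting the constant path $z_j=v$.
\end{proof}

\subsection{The algorithm}

Let $\varepsilon>0$ be a tolerance. Throughout the paper,
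\[
 \sigma=\tfrac1{32},\qquad \nu=\sqrt{\sigma\varepsilon}.
\]
Algorithm~\ref{alg} takes steps of length $\nu$ in the norm $\|\cdot\|_{H_k^{-1}}$. Lines~\ref{l:back}--\ref{l:prune} update the multipliers $\rho_j$ and prune. A multiplier keeps its last value once its index has been pruned. By \eqref{eq:twostage}, we have $H_k=H_k^S$ at the start of each iteration. The \emph{plain} version omits line~\ref{l:damp}, and the \emph{damped} version includes it.

\begin{algorithm}[ht]
\caption{Pruned soft QN}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input} $x_0$, $H_0\succ0$, $\varepsilon>0$, $K$. Set $g_0=g(x_0)$ and $S=\emptyset$
\For{$k=0,\dots,K-1$}
\State If $g_k=0$, stop and output $\bar x=x_k$
\State $\eta_k=\nu/\|g_k\|_{H_k}$, \ $s_k=-\eta_kH_kg_k$, \ $x_{k+1}=x_k+s_k$
\State $g_{k+1}=g(x_{k+1})$, \ $y_k=g_{k+1}-g_k$, \ $\chi_k=1$
\State (Damped version) If $\|y_k\|_{H_k}<\frac14\|g_k\|_{H_k}$, set $y_k=-g_k$ and $\chi_k=0$\label{l:damp}
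\State $d_k=s_k$, and $d_j=H_j^S(M_j^S)^{-1}d_{j+1}$ for $j=k-1,\dots,0$\label{l:back}
\State $\rho_j\gets\rho_j+c_jy_j^\top d_{j+1}$ for all $j\in S$\label{l:rho}
\State Remove from $S$ every $j$ with $|\rho_j|>2\nu\sqrt{c_j}$, and then set $\tilde H_k=H_k^S$\label{l:prune}
\State $\omega_k=\min\{\sigma,\ \nu/\|g_k\|_{\tilde H_k},\ \nu/\|g_{k+1}\|_{\tilde H_k}\}$, \ $\alpha_k=(\sigma\omega_k/\nu)^2$ \Comment{$\nu/0=\infty$}
\State Compute $H_{k+1}$ and $\gamma_k$ from $(\tilde H_k,s_k,y_k,\alpha_k)$ by the soft QN update \eqref{eq:update}
\State $c_k=\alpha_k/\gamma_k$, \ $\rho_k=0$, \ $S\gets S\cup\{k\}$
\EndFor
\State \textbf{Output} $\bar x$ from \eqref{eq:output}
\end{algorithmic}
\end{algorithm}

In both versions $y_j=\chi_jg_{j+1}-g_j$. We call $j$ \emph{flat} if this vector satisfies $\|y_j\|_{H_j}<\frac14\|g_j\|_{H_j}$, and denote the set of flat indices by $F$. In the damped version $F$ is empty. Let $\hat x_j=x_{j+1}$ for $j\in F$ and $\hat x_j=x_j$ otherwise. With the final multipliers and $\chi_{-1}\rho_{-1}=0$, the output is
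\begin{equation}\label{eq:output}
 \bar x=\frac{\sum_j\lambda_j\hat x_j}{\sum_j\lambda_j},\qquad \lambda_j=\eta_j-\rho_j+\chi_{j-1}\rho_{j-1}.
\end{equation}
Here and below, $\sum_j$ runs over $0\le j<K$.

\subsection{Properties of the pruned update}

The results in this subsection and in Section~\ref{sec:bound} concern a run that completes $K$ iterations. They hold for arbitrary vectors $g_j$ and require no assumption on $\phi$.

\subsubsection{The averaging weights are positive}

The penalty parameter is chosen so that each multiplier remains small relative to the two adjacent step-sizes.

\begin{lemma}\label{lem:weights}
For $0\le j<K$,
\[
 \alpha_j\|s_j\|_{\tilde H_j^{-1}}^2\le\sigma^4,\qquad \omega_j\le\eta_j,\qquad
 |\rho_j|\le3\nu\sqrt{c_j}\le3\sigma\omega_j,\qquad \lambda_j\ge0.8\,\eta_j .
\]
Moreover, $\omega_j\le1.01\,\eta_{j+1}$ for $j\le K-2$.
\end{lemma}

\begin{proof}
Theorem~\ref{thm:path} gives $\tilde H_j\succeq H_j$. Hence $\omega_j\le\eta_j$ and $\|s_j\|_{\tilde H_j^{-1}}\le\|s_j\|_{H_j^{-1}}=\nu$. As $\alpha_j\nu^2=\sigma^2\omega_j^2\le\sigma^4$, the first inequality follows. It implies
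$H_{j+1}\preceq\tilde H_j+\alpha_js_js_j^\top\preceq(1+\sigma^4)\tilde H_j$, and so $\omega_j\le\sqrt{1+\sigma^4}\,\eta_{j+1}$.

By Theorem~\ref{thm:path}, the path $d$ in line~\ref{l:back} has $N_k^S(d)=\nu^2$. Line~\ref{l:rho} therefore changes $\rho_j$ by at most $\nu\sqrt{c_j}$, and it only changes multipliers with $|\rho_j|\le2\nu\sqrt{c_j}$. Thus $|\rho_j|\le3\nu\sqrt{c_j}\le3\nu\sqrt{\alpha_j}=3\sigma\omega_j$. Finally, $\lambda_j\ge(1-3\sigma\cdot2.01)\eta_j\ge0.8\,\eta_j$.
\end{proof}

\subsubsection{The changes of metric do not enter the error bound}

The standard error bound for a variable metric method contains the terms $(x_j-u)^\top(H_j^{-1}-H_{j-1}^{-1})(x_j-u)$, where $u$ is the comparison point. These are hard to control when the matrices change rapidly. Replacing the weights $\eta_j$ by $\lambda_j$ eliminates them, and each pruned index improves the bound.

\begin{theorem}\label{thm:regret}
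Let $m$ be the number of pruned indices. For every $u\in\R^n$,
\begin{equation}\label{eq:regret}
 \sum_j\lambda_j\,g_j^\top(x_j-u)+1.9\,m\nu^2\le\tfrac12\|x_0-u\|_{B_0}^2+\tfrac12(1+\sigma^2)K\nu^2 .
\end{equation}
\end{theorem}

\begin{proof}
On paths of length $k$, consider the quadratic function
\[
 Q_k(z)=\tfrac12\|z_0-x_0\|_{B_0}^2+\sum_{j<k}\Big[\frac{\tau_j^2}{2\alpha_j}+\eta_jg_j^\top(z_j-x_j)+q_j\big(y_j^\top(z_{j+1}-x_{j+1})\big)\Big],
\]
where $q_j(v)=c_jv^2/2$ for $j\in S$, and $q_j(v)=\rho_jv-\rho_j^2/(2c_j)$ for $j\notin S$. We claim that after $k$ iterations there is a path $\bar z$ with $\bar z_k=x_k$ such that
\begin{align}
 Q_k(z)&=-\tfrac12k\nu^2+\tfrac12N_k^S(z-\bar z)&&\text{for all paths }z,\label{eq:inv1}\\
 \rho_j&=c_jy_j^\top(\bar z_{j+1}-x_{j+1})&&\text{for all }j\in S.\label{eq:inv2}
\end{align}
This is clear for $k=0$. We pass from $k$ to $k+1$ in three stages.

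First, add the term $\eta_kg_k^\top(z_k-x_k)$. With $w=z-\bar z$, the function becomes $-\frac12k\nu^2+\frac12N_k^S(w)+\eta_kg_k^\top w_k$. By Theorem~\ref{thm:path}, the minimum of the last two terms for fixed $w_k$ is $\frac12\|w_k\|_{H_k^{-1}}^2+\eta_kg_k^\top w_k$. This is smallest at $w_k=s_k$, where it equals $-\nu^2/2$, and the minimizing path is $w=d$. Replace $\bar z$ by $\bar z+d$. The function is now $-\frac12(k+1)\nu^2+\frac12N_k^S(z-\bar z)$, we have $\bar z_k=x_{k+1}$, and line~\ref{l:rho} restores \eqref{eq:inv2}.

Second, remove an index $j$ from $S$. By \eqref{eq:inv2}, the change of $q_j$ lowers the function by
\[
 \frac{c_j}2\Big(y_j^\top(z_{j+1}-x_{j+1})-\frac{\rho_j}{c_j}\Big)^2=\frac{c_j}2\big(y_j^\top(z_{j+1}-\bar z_{j+1})\big)^2 .
\]
This is exactly the term that disappears from $\frac12N_k^S(z-\bar z)$. Pruning thus preserves the representation, with the same $\bar z$ and the same minimum value.

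Third, extend $\bar z$ by $\bar z_{k+1}=\bar z_k=x_{k+1}$ and add $k$ to $S$. The remaining terms of $Q_{k+1}$ are $\tau_k^2/(2\alpha_k)+\frac12c_k(y_k^\top(z_{k+1}-x_{k+1}))^2$, and these are also the new terms of $\frac12N_{k+1}^S(z-\bar z)$. The value $\rho_k=0$ agrees with \eqref{eq:inv2}. This proves the claim.

After the last iteration, apply the second stage to all indices that remain in $S$. Then every $q_j$ is affine, and the function is still at least $-K\nu^2/2$. We evaluate it on the constant path $z_j=u$. Put $t_j=g_j^\top(x_j-u)$. Since $g_j^\top s_j=-\nu^2/\eta_j$,
\[
 y_j^\top(u-x_{j+1})=t_j-\chi_jt_{j+1}-\nu^2/\eta_j .
\]
Collecting the coefficients of $t_j$ and using $\rho_{K-1}=0$ yields
\[
 \sum_j\lambda_jt_j+\sum_j\Big(\frac{\rho_j^2}{2c_j}+\frac{\rho_j\nu^2}{\eta_j}\Big)\le\tfrac12\|x_0-u\|_{B_0}^2+\tfrac12K\nu^2 .
\]
Let $\zeta_j=|\rho_j|/(\nu\sqrt{c_j})$. By Lemma~\ref{lem:weights}, $|\rho_j|/\eta_j\le\sigma\zeta_j$, so the $j$th term of the second sum is at least $\nu^2(\zeta_j^2/2-\sigma\zeta_j)$. This is never below $-\sigma^2\nu^2/2$. For the $m$ indices pruned by the algorithm we have $\zeta_j>2$, and the term is at least $(2-2\sigma)\nu^2\ge1.9\,\nu^2$. Inequality \eqref{eq:regret} follows.
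\end{proof}

\subsubsection{Pruning is a rank-one correction}

The matrices $H_j^S$ with $j<k$ need not be stored or recomputed.

\begin{proposition}\label{prop:cost}
Algorithm~\ref{alg} can be carried out with at most $K+1$ gradient evaluations, $O(n^2+nK)$ storage, and an average of $O(n^2+nK)$ arithmetic operations per iteration.
\end{proposition}

\begin{proof}
Write $B_j=(H_j^S)^{-1}$. Besides $H_k$, the iterates, the pairs and the scalars of the algorithm, store $b_j=B_js_j$ and $\beta_j=\alpha_j^{-1}+s_j^\top b_j>0$. Line~\ref{l:back} becomes $d_j=d_{j+1}-s_jb_j^\top d_{j+1}/\beta_j$ and costs $O(nk)$. Recursion \eqref{eq:HS} reads
\[
 B_{j+1}=B_j-b_jb_j^\top/\beta_j+\mathbf 1_{\{j\in S\}}c_jy_jy_j^\top .
\]
Pruning $i$ lowers $B_{i+1}$ by $vv^\top$ with $v=\sqrt{c_i}\,y_i$. Suppose that $B_j$ is lowered by $vv^\top$, and let $\xi=v^\top s_j$. The new values are $b_j'=b_j-\xi v$ and $\beta_j'=\beta_j-\xi^2$, and $B_{j+1}$ is lowered by
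\[
 vv^\top+\frac{b_j'(b_j')^\top}{\beta_j'}-\frac{b_jb_j^\top}{\beta_j}
 =\frac{\beta_j}{\beta_j'}\Big(v-\frac{\xi}{\beta_j}b_j\Big)\Big(v-\frac{\xi}{\beta_j}b_j\Big)^\top .
\]
The change therefore keeps rank at most one and reaches $B_k$ in $O(nk)$ operations. There we correct $H_k^S$ by the Sherman--Morrison formula, and we correct $b_k$, which equals $-\eta_kg_k$ before pruning. Each index is pruned at most once, and the other lines cost $O(n^2+nk)$.
\end{proof}

\subsection{Comparison with related methods}

Several ingredients above are borrowed. Recursion \eqref{eq:HS} is the covariance recursion of a Kalman filter, and Theorem~\ref{thm:path} is its classical least-squares interpretation, with line~\ref{l:back} as the smoothing pass \cite{RTS}. The step normalization also appears in \cite{KPCG}. Since $-g_k$ is a positive multiple of $H_k^{-1}s_k$, line~\ref{l:damp} is a form of Powell's damping \cite[Section 18.3]{NW}. When $\eta_k$ is small, the term $\alpha_ks_ks_k^\top$ has little effect, and the update is close to the space dilation in Shor's $r$-algorithm \cite{Shor}. The weights $\lambda_j$ play the role of an accuracy certificate \cite{NOR}. Pruning old information and counting what survives through a determinant goes back to the cutting-plane method of Atkinson and Vaidya \cite{AV}.

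The new ingredient is the pruning test for gradient differences, together with inequality \eqref{eq:regret}. It needs no localization set, barrier or centering step. Unlike eigenvalue bounds, it also preserves the scale invariance of soft QN. If $x$ is replaced by $Tx$ and $H_0$ by $TH_0T^\top$ for an invertible $T$, every scalar in Algorithm~\ref{alg} is unchanged.

\section{Convergence}

The analysis is a counting argument. As long as the output is not accurate, Theorem~\ref{thm:regret} forces a fixed fraction of the iterations to contribute a substantial secant update that is never pruned. We begin by limiting the number of such updates.

\subsection{Bounding the Hessian inverse approximation}\label{sec:bound}

Call an index $j\le K-2$ \emph{informative} if $j\notin F$, $\eta_j\le\sigma$, the index $j$ is never pruned, and nothing is pruned in iteration $j$. Let $J$ be the set of informative indices. For $A\succ0$, define
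\[
 \Gamma(A)=\sum_{i=1}^n\log_+(41a_i),\qquad\text{where $a_1,\dots,a_n$ are the eigenvalues of }H_0A .
\]
The next proof compares a determinant with a trace, as in the classical analysis of BFGS \cite{Pow,BN}. We apply the comparison to $H_K^J$, which avoids having to estimate how much pruning enlarges the actual matrices.

\begin{lemma}\label{lem:det}
For every $A\succ0$,
\begin{equation}\label{eq:det}
 \frac{|J|}{26}-\sigma^2K\le\frac{\Gamma(A)}{\sigma^2}+\frac1{8\varepsilon}\sum_j\lambda_j\|g_j\|_{A^{-1}}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $j\in J$. Then $\tilde H_j=H_j$ and $\eta_j\le\sigma$, so $\alpha_j=\sigma^2/\max\{\|g_j\|_{H_j},\|g_{j+1}\|_{H_j}\}^2$. If $\chi_j=1$, then $\|g_j\|_{H_j}\le4\|y_j\|_{H_j}$ and $\|g_{j+1}\|_{H_j}\le5\|y_j\|_{H_j}$. If $\chi_j=0$, then $\|g_j\|_{H_j}=\|y_j\|_{H_j}$ and $\|g_{j+1}\|_{H_j}\le\frac54\|y_j\|_{H_j}$. In both cases
\[
 \gamma_j(\gamma_j-1)\ge\alpha_j\|y_j\|_{H_j}^2\ge\sigma^2/25 .
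\]
The root $\bar\gamma>1$ of $\bar\gamma(\bar\gamma-1)=\sigma^2/25$ satisfies $\bar\gamma^2\le26/25$. Hence
$\log\gamma_j\ge(\bar\gamma-1)/\bar\gamma=\sigma^2/(25\bar\gamma^2)\ge\sigma^2/26$.

Informative indices are never pruned, so Theorem~\ref{thm:path} gives $H_j^J\succeq\tilde H_j$ for every $j<K$. By the matrix determinant lemma, Lemma~\ref{lem:weights} and \eqref{eq:twostage},
\[
 \frac{\det H_j^J}{\det H_{j+1}^J}
 =\frac{1+\mathbf 1_{\{j\in J\}}c_jy_j^\top M_j^Jy_j}{1+\alpha_js_j^\top(H_j^J)^{-1}s_j}
 \ge\frac1{1+\sigma^4}\cdot\begin{cases}\gamma_j,&j\in J,\\1,&j\notin J.\end{cases}
\]
Multiply these inequalities and use \eqref{eq:Bupper}. With $Y=\sum_{j\in J}c_jy_jy_j^\top$, we obtain
\begin{equation}\label{eq:detlow}
 \frac{\sigma^2|J|}{26}-\sigma^4K\le\log\det\big(I+H_0^{1/2}YH_0^{1/2}\big).
\end{equation}

Let $p_1,\dots,p_n\ge0$ be the diagonal entries of $H_0^{1/2}YH_0^{1/2}$ in an orthonormal eigenbasis of $H_0^{1/2}AH_0^{1/2}$, so that $\sum_ip_i/a_i=\tr(A^{-1}Y)$. For $b>0$ and $p\ge0$ we have $1+p\le\max\{1,b\}(1+p/b)$. Using this with $b=41a_i$, Hadamard's inequality bounds the right side of \eqref{eq:detlow} by
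\[
 \sum_i\log(1+p_i)\le\Gamma(A)+\tfrac1{41}\tr(A^{-1}Y).
\]
Finally, $c_j\le\alpha_j\le\sigma^2\omega_j/\varepsilon$, because $\omega_j\le\sigma$ and $\nu^2=\sigma\varepsilon$. Lemma~\ref{lem:weights} gives
\[
 \tr(A^{-1}Y)\le\frac{2\sigma^2}{\varepsilon}\sum_{j\le K-2}\omega_j\big(\|g_j\|_{A^{-1}}^2+\|g_{j+1}\|_{A^{-1}}^2\big)
 \le\frac{4.02\,\sigma^2}{0.8\,\varepsilon}\sum_j\lambda_j\|g_j\|_{A^{-1}}^2 .
\]
Since $4.02/(0.8\cdot41)<1/8$, division by $\sigma^2$ yields \eqref{eq:det}.
\end{proof}

\subsection{Convergence guarantees}

We first give a result for general convex functions. The matrix $A$ appears only in the analysis and is not known to the algorithm.

\begin{theorem}\label{thm:general}
Let $\phi$ be convex with minimizer $x^\star$. Suppose that there are $E\ge0$, $A\succ0$ and $\theta\in[0,1]$ such that, for all $x,z\in\R^n$,
\begin{align}
 \phi(z)&\ge\phi(x)+g(x)^\top(z-x)-E,\label{eq:C1}\\
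 \|g(x)\|_{A^{-1}}^2&\le\theta\,g(x)^\top(x-x^\star)+(1-\theta)\varepsilon.\label{eq:C2}
\end{align}
If
\begin{equation}\label{eq:K}
 K\ge\max\Big\{100,\ \frac{2000\,\|x_0-x^\star\|_{B_0}^2}{\varepsilon},\ 6\cdot10^5\,\Gamma(A)\Big\},
\end{equation}
then the output of Algorithm~\ref{alg} satisfies $\phi(\bar x)-\phi^\star\le2E+\varepsilon$ in the plain version, and $\phi(\bar x)-\phi^\star\le E+\varepsilon$ in the damped version.
\end{theorem}

\begin{proof}
If the algorithm stops with $g_k=0$, then \eqref{eq:C1} gives $\phi(x_k)-\phi^\star\le E$. Otherwise, put $t_j=g_j^\top(x_j-x^\star)$. We claim that
\begin{equation}\label{eq:cert}
 \sum_j\lambda_jt_j+\sum_{j\in F}\lambda_jg_{j+1}^\top s_j<\varepsilon\sum_j\lambda_j .
\end{equation}
By \eqref{eq:C1}, $\phi(x_j)-\phi^\star\le t_j+E$ and $\phi(x_{j+1})-\phi(x_j)\le g_{j+1}^\top s_j+E$. The weights are positive, and $F=\emptyset$ in the damped version, so the theorem follows from \eqref{eq:cert} and Jensen's inequality.

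Suppose that \eqref{eq:cert} fails. For $j\in F$, the Cauchy--Schwarz inequality gives
\[
 -g_{j+1}^\top s_j=\frac{\nu^2}{\eta_j}-y_j^\top s_j\ge\frac{\nu^2}{\eta_j}-\frac\nu4\|g_j\|_{H_j}=\frac{3\nu^2}{4\eta_j},
\]
and thus $-\lambda_jg_{j+1}^\top s_j\ge0.6\,\nu^2$. Let $m'$ be the number of indices with $\eta_j>\sigma$. Each of them has $\varepsilon\lambda_j\ge0.8\,\nu^2$. Therefore
\begin{equation}\label{eq:low}
 \sum_j\lambda_jt_j\ge\varepsilon\sum_j\lambda_j+0.6\,|F|\nu^2\ge(0.8\,m'+0.6\,|F|)\nu^2 .
\end{equation}
By \eqref{eq:K}, $\frac12\|x_0-x^\star\|_{B_0}^2\le0.008\,K\nu^2$. Theorem~\ref{thm:regret} with $u=x^\star$ then gives
\begin{equation}\label{eq:up}
 \sum_j\lambda_jt_j+1.9\,m\nu^2\le0.51\,K\nu^2 .
\end{equation}
Together, \eqref{eq:low} and \eqref{eq:up} imply $|F|+m'+2m\le0.85\,K$. There are $m$ pruned indices and at most $m$ iterations in which pruning occurs. Since $K\ge100$,
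\[
 |J|\ge K-1-|F|-m'-2m\ge0.14\,K .
\]
Moreover, \eqref{eq:C2}, \eqref{eq:low} and \eqref{eq:up} give
\[
 \sum_j\lambda_j\|g_j\|_{A^{-1}}^2\le\theta\sum_j\lambda_jt_j+(1-\theta)\varepsilon\sum_j\lambda_j\le\sum_j\lambda_jt_j\le0.51\,K\sigma\varepsilon .
\]
The left side of \eqref{eq:det} is thus at least $0.004\,K$, and the right side is at most $1024\,\Gamma(A)+0.002\,K$. Hence $0<K\le512000\,\Gamma(A)$, which contradicts \eqref{eq:K}.
\end{proof}

We now specialize to the setting of \cite{BZJ}. No assumption on the noise in the function values is needed, since the algorithm does not use them.

\begin{assumption}\label{a:noise}
There is $e_g\ge0$ such that $\|g(x)-\nabla\phi(x)\|\le e_g$ for all $x$.
\end{assumption}
\begin{assumption}\label{a:smooth}
The gradient $\nabla\phi$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{a:convex}
The function $\phi-\frac\mu2\|\cdot\|^2$ is convex for some $\mu>0$.
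\end{assumption}

We call $\Lambda\succ0$ a \emph{curvature bound} if $\phi(z)\le\phi(x)+\nabla\phi(x)^\top(z-x)+\frac12\|z-x\|_\Lambda^2$ for all $x$ and $z$. Under Assumption~\ref{a:smooth}, $LI$ is a curvature bound.

\begin{lemma}\label{lem:cond}
Under Assumptions~\ref{a:noise}--\ref{a:convex}, let $\Lambda$ be a curvature bound. Then \eqref{eq:C1} and \eqref{eq:C2} hold with
\[
 E=\frac{e_g^2}{2\mu},\qquad A=4\Big(1+\frac{2E}\varepsilon\Big)\Lambda,\qquad\theta=\frac{\varepsilon}{\varepsilon+2E}.
\]
\end{lemma}

\begin{proof}
For every $v$ we have $e_g\|v\|\le\frac\mu2\|v\|^2+E$. With strong convexity and $v=z-x$, this gives \eqref{eq:C1}.

Next, let $t=g(x)^\top(x-x^\star)$ and $\bar t=\nabla\phi(x)^\top(x-x^\star)\ge\mu\|x-x^\star\|^2$. The same inequality gives $\bar t\le t+\bar t/2+E$, that is, $\bar t\le2t+2E$. Co-coercivity of the gradient \cite[Theorem 2.1.5]{Nes}, in the norm $\|\cdot\|_\Lambda$, states that $\|\nabla\phi(x)\|_{\Lambda^{-1}}^2\le\bar t$. Since $\Lambda\succeq\mu I$,
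\[
 \|g(x)\|_{\Lambda^{-1}}^2\le2\bar t+2e_g^2/\mu\le4(t+2E).
\]
Dividing by $4(1+2E/\varepsilon)$ gives \eqref{eq:C2}.
\end{proof}

\begin{theorem}[Main result]\label{thm:main}
Under Assumptions~\ref{a:noise}--\ref{a:convex}, let $\varepsilon,R>0$ and $\|x_0-x^\star\|\le R$. Run Algorithm~\ref{alg} with $H_0=\frac{R^2}{n\varepsilon}I$. For every
\[
 K\ge n\cdot\max\Big\{2000,\ 6\cdot10^5\log_+\Big(\frac{164\,LR^2}{n\varepsilon}\Big(1+\frac{e_g^2}{\mu\varepsilon}\Big)\Big)\Big\},
\]
the output satisfies
\[
 \phi(\bar x)-\phi^\star\le\frac{e_g^2}{\mu}+\varepsilon\quad\text{(plain version)},\qquad
 \phi(\bar x)-\phi^\star\le\frac{e_g^2}{2\mu}+\varepsilon\quad\text{(damped version)}.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:cond} with $\Lambda=LI$, and then Theorem~\ref{thm:general}. We have $\|x_0-x^\star\|_{B_0}^2\le n\varepsilon$, and every eigenvalue of $H_0A$ equals $4(1+2E/\varepsilon)LR^2/(n\varepsilon)$.
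\end{proof}

We may assume $e_g^2/\mu\le LR^2$, since otherwise $x_0$ already satisfies both bounds. The iteration count is then $O(n\log(2+LR^2/\varepsilon))$. Put differently, when $\varepsilon$ is matched to the budget $K$, the error in excess of the noise term is $O(LR^2e^{-cK/n})$ for an absolute constant $c>0$. Compared with \cite[Theorem 4.2]{BZJ}, the factor $\kappa(\Psi/\psi)^2$ in the iteration count has become $n$, and the factor $(\Psi/\psi)^2$ in the residual error is gone. The iteration uses only $R$ and $\varepsilon$, and the average remains accurate however long the method is run.

When $n$ is large, a smaller initial matrix removes the dimension from the bound.

\begin{theorem}[Dimension-free rate]\label{thm:spectral}
Under Assumptions~\ref{a:noise}--\ref{a:convex}, let $\Lambda$ be a curvature bound with eigenvalues $L_1\ge\dots\ge L_n$, and let $0\le r<n$. Let $\Delta>0$ satisfy $\Delta\ge\max\{\phi(x_0)-\phi^\star,\,3e_g^2/\mu\}$. Run either version of Algorithm~\ref{alg} with $\varepsilon=\Delta/6$, $H_0=I/(492L_{r+1})$ and
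\[
 K\ge\max\Big\{1.2\cdot10^7\,\frac{L_{r+1}}\mu,\ 6\cdot10^5\sum_{i=1}^r\log\frac{L_i}{L_{r+1}}\Big\}.
\]
Then $\phi(\bar x)-\phi^\star\le\Delta/2$.
\end{theorem}

\begin{proof}
In Lemma~\ref{lem:cond} we have $E\le\varepsilon$, so $A\preceq12\Lambda$ and $\Gamma(A)\le\sum_{i\le r}\log(L_i/L_{r+1})$. Strong convexity gives $\|x_0-x^\star\|^2\le2\Delta/\mu$, and hence $\|x_0-x^\star\|_{B_0}^2/\varepsilon\le5904\,L_{r+1}/\mu$. As $L_{r+1}\ge\mu$, condition \eqref{eq:K} holds. Theorem~\ref{thm:general} gives $\phi(\bar x)-\phi^\star\le3\varepsilon=\Delta/2$.
\end{proof}

Restarting from $\bar x$ with $\Delta$ halved gives linear convergence down to the level $3e_g^2/\mu$. For $r=0$, each halving takes $O(\kappa)$ iterations, which is the order obtained in \cite{BZJ} in the most favorable case $\Psi=\psi$. Larger values of $r$ show what the secant updates contribute. Each outlying eigenvalue costs only its logarithm, although its eigenvector is unknown, the gradients are noisy and $\phi$ need not be twice differentiable. If $L_{r+1}=O(\mu)$, a halving takes $O(1+r\log\kappa)$ iterations, whereas the standard bounds for cutting-plane and accelerated gradient methods grow with $n$ and $\sqrt\kappa$, respectively.

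\begin{remark}
Theorem~\ref{thm:general} requires neither smoothness nor strong convexity. If $g(x)$ is an $E$-subgradient of norm at most $G$, then \eqref{eq:C2} holds with $\theta=0$ and $A=(G^2/\varepsilon)I$. The choice $H_0=\frac{R^2}{n\varepsilon}I$ gives $K=O(n\log(2+G^2R^2/(n\varepsilon^2)))$, and $H_0=\frac{\varepsilon}{41G^2}I$ gives $K=O(1+G^2R^2/\varepsilon^2)$. For exact gradients of an $L$-smooth convex function, one can take $E=0$, $\theta=1$ and $A=LI$. The bound $O(n\log(2+LR^2/\varepsilon))$ then holds without strong convexity.
\end{remark}

\section{Lower bounds}\label{sec:lower}

We now verify that both parts of Theorem~\ref{thm:main} are tight under Assumptions~\ref{a:noise}--\ref{a:convex}. The arguments are standard in kind. The second combines a resisting oracle \cite{NY} with local smoothing \cite{GN}.

\subsection{The residual error}

\begin{proposition}
No method that only evaluates $g$ can guarantee an error below $e_g^2/(2\mu)$, regardless of the number of evaluations.
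\end{proposition}

\begin{proof}
Let $\|v\|=e_g/\mu$ and $\phi_\pm(x)=\frac\mu2\|x\pm v\|^2$. The oracle $g(x)=\mu x$ satisfies Assumption~\ref{a:noise} for both functions. Both have minimum value zero, and $\frac12(\phi_+(x)+\phi_-(x))\ge e_g^2/(2\mu)$ for every $x$.
\end{proof}

\subsection{The number of iterations}

\begin{proposition}\label{prop:lower}
For all integers $n,P\ge1$ there are $\mu,L,R,\varepsilon>0$ with $LR^2/\varepsilon=306\,n^22^{16(P-1)}$ and the following property. For every deterministic method that uses exact function values and gradients, some $L$-smooth, $\mu$-strongly convex $\phi$ with $\|x_0-x^\star\|\le R$ has $\phi(x)-\phi^\star>\varepsilon$ at each of the first $nP$ query points $x$.
\end{proposition}

\begin{proof}
Take $x_0=0$, and divide the queries into rounds $p=0,\dots,P-1$ of $n$ queries each. Let $r_p=16^{-p}$, $\ell_0=0$, $\ell_{p+1}=\ell_p-\frac34r_p^2$ and $w_0=0$. At the $k$th query $x$ of round $p$, let $i_k$ maximize $|(x-w_p)_i|$ among the coordinates not yet chosen in this round. Let $\pi_k\in\{\pm1\}$ be the sign of that entry, chosen arbitrarily if the entry is zero. Define
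\[
 V_p(z)=\max\Big\{\|z-w_p\|_\infty-2r_p,\ \max_{1\le k\le n}\Big[\pi_k(z-w_p)_{i_k}-\frac{kr_p}{4n}\Big]\Big\},
\]
and define $w_{p+1}$ by $(w_{p+1}-w_p)_{i_k}=-\pi_kr_p$. Then $\|w_q-w_p\|_\infty\le\frac{16}{15}r_p$ for $q\ge p$. With $r=r_{P-1}$, $\delta=r^2/(16n)$ and $\mu=r^2/(4n)$, set
\[
 V=\max_{p<P}(\ell_p+r_pV_p),\qquad
 V^\delta(x)=\min_z\Big\{V(z)+\frac{\|z-x\|^2}{2\delta}\Big\},\qquad
 \phi=V^\delta+\frac\mu2\|\cdot\|^2 .
\]
Each piece of $V$ is convex and $1$-Lipschitz in both $\|\cdot\|_\infty$ and $\|\cdot\|$. Hence the minimizing $z$ lies within $\delta$ of $x$, we have $V-\delta/2\le V^\delta\le V$, and $\nabla\phi$ is Lipschitz with constant $1/\delta+\mu\le L:=17n/r^2$.

We check that the answer to the $k$th query $x$ of round $p$ does not depend on later choices. Let $\Phi$ be the larger of the norm piece and the $k$th affine piece of $V_p$ at $x$. Then $\Phi\ge-r_p/4$ and $\|x-w_p\|_\infty\le\Phi+2r_p$. The later affine pieces of $V_p$ are at most $\Phi-r_p/(4n)$ at $x$. For $q>p$, we have $V_q(x)\le\|x-w_q\|_\infty\le\Phi+4r_p$, and so
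\[
 \ell_q+r_qV_q(x)\le\ell_p-\tfrac34r_p^2+\tfrac1{16}r_p(\Phi+4r_p)\le\ell_p+r_p\Phi-\tfrac14r_p^2 .
\]
At $x$, every piece of $V$ that is chosen later thus lies at least $4\delta$ below a piece already chosen. It does not affect $V$ within distance $2\delta$ of $x$, and therefore affects neither $\phi(x)$ nor $\nabla\phi(x)$.

At this query, $V(x)\ge\ell_p-r_p^2/4\ge\ell_{P-1}-r^2/4$. On the other hand, $V_p(w_{p+1})=-r_p$ and $\|w_P-w_{p+1}\|_\infty\le r_p/15$. Since $\ell_p-\frac{14}{15}r_p^2$ increases with $p$, we get $V(w_P)\le\ell_{P-1}-\frac{14}{15}r^2$. Consequently,
\[
 \phi(x)-\phi(w_P)\ge\Big(\frac{14}{15}-\frac14\Big)r^2-\frac\delta2-\frac{\mu n}2\Big(\frac{16}{15}\Big)^2>\frac{r^2}2=:\varepsilon .
\]
Finally, $\phi(0)\le V(0)\le0$ and $\phi(z)\ge\|z\|_\infty-3$, so $\|x^\star\|\le R:=3\sqrt n$. These values give the stated ratio $LR^2/\varepsilon$.
\end{proof}

The output of a method can be counted as one more query. For $P\ge\log n$, Proposition~\ref{prop:lower} therefore shows that $\Omega(n\log(LR^2/\varepsilon))$ queries are necessary, even without noise.

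\section{Conclusion}

With pruning in place of eigenvalue bounds, soft QN attains the optimal high-accuracy complexity, and its damped version attains the smallest residual error that noisy gradients permit. The key step is to perturb the averaging weights by multipliers attached to the gradient differences, which removes the changes of metric from the error bound.

These results have limits. The guarantees concern a weighted average of the iterates. The constants are large and unoptimized, and we have not tested the method numerically. In the setting of Theorem~\ref{thm:main}, the work per iteration exceeds $O(n^2)$ by a logarithmic factor. When $\sqrt\kappa\ll n$ and the spectrum has no favorable structure, accelerated gradient methods have a better rate. It remains open whether pruning can be combined with acceleration, and whether the same guarantees can be obtained without storing the old pairs.

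\end{document}
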